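# When Do Stable Spheres of Influence Find Good Seeds?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

If every node of a social network has a predictable cascade, can good seeds be read off the typical cascades? Mehmood, Bonchi and García-Soriano proposed to maximize influence by running maximum coverage on these *spheres of influence*, and gave experimental evidence that this works. We determine how far the approach can be backed by a guarantee.

We consider independent cascade networks in which every sphere has at most $M$ nodes and lies within expected Jaccard distance $\epsilon$ of its cascade, for small $\epsilon$. We show that there is a critical sphere size. It is $\Theta(\epsilon^{-2})$ in directed networks and $(1/\epsilon)^{\Theta(1/\epsilon)}$ in networks with symmetric probabilities.

Above the critical size, no rule that reads only the spheres and their costs has a bounded approximation ratio. In the symmetric case this holds already on forests. Below the critical size, greedy coverage of the exact spheres has a ratio independent of the size of the network. In the symmetric case this ratio is $1+O(\sqrt\epsilon+\epsilon\log M/\log(1/\epsilon))$, for every budget.

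**Keywords:** typical cascade; stability; influence maximization; lower bounds; percolation

## 1. INTRODUCTION

A viral marketing campaign pays a few users to adopt a product and relies on contagion for the rest. Kempe et al. [12] formalized the choice of these users as *influence maximization*: find $k$ seeds whose cascade has the largest expected size. An expectation, however, may be driven by rare events, and an advertiser may prefer seeds whose effect can be foreseen.

**Spheres of influence.** Mehmood, Bonchi and García-Soriano [16] summarize the random cascade of a node by its *sphere*, the set closest to it in expected Jaccard distance. That distance is the node's *cost*. Their algorithm InfMax_TC greedily picks $k$ nodes whose spheres cover as much as possible. They present it as a heuristic, justified by small costs, and ask which properties of a network let it, or the classic greedy algorithm, give better approximations.

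**Problem studied.** We grant the method its most favorable setting: spheres and costs are known exactly, and *every* node has cost at most $\epsilon$. Can a network still hide an influential node?

**Example 1.** *Let $v$ have one arc, of probability $\epsilon$, into a large group whose members infect each other with certainty. The sphere of $v$ is $\{v\}$, which badly understates its spread. This does no harm, because the group is the sphere of its own members, and they are better seeds than $v$.*

To hide influence, then, a network must produce very large cascades although all its spheres are small and all its nodes are predictable. Whether this is possible depends on how large the spheres may be.

**Paper contributions.** Let $M$ bound the sphere sizes, and let $\epsilon$ be below an absolute constant.

- In directed networks the critical value of $M$ is $\Theta(\epsilon^{-2})$ (Theorem 1). Below it, InfMax_TC loses a factor of at most $5\min\{k,M\}$. Above it, for fixed $\epsilon$ and $k$, it can lose a factor linear in the number of nodes.
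- In symmetric networks the critical value is $(1/\epsilon)^{\Theta(1/\epsilon)}$ (Theorem 2). The lower bound is a recursive family of trees. The matching guarantee holds on all symmetric networks, and tends to 1 when $\epsilon\to0$ and $M=(1/\epsilon)^{o(1/\epsilon)}$.
- Above either threshold, every rule that reads only spheres and costs has unbounded loss, even with randomness and unlimited time. Better medians or a better covering algorithm cannot help.
- On symmetric networks with $n$ nodes, costs $o(\log\log n/\log n)$ make InfMax_TC asymptotically optimal, while costs $O((\log\log n)^2/\log n)$ do not ensure a constant ratio (Theorem 3).

For scale, [16] reports average costs near $0.2$, and spheres of thousands of nodes in several settings. Our directed example needs only spheres of 902 nodes when $\epsilon=0.2$. The constants in our guarantees are conservative and do not cover costs this large.

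**Roadmap.** Section 2 states the problem and collects basic tools. Sections 3 and 4 treat directed and symmetric networks. Section 5 discusses related work and Section 6 concludes. Two lemmas are proved in Appendix A.

## 2. SEEDING FROM STABLE SPHERES

### 2.1 Preliminaries

A *network* is a finite directed graph in which each arc $(u,v)$ is *live* independently with probability $p_{uv}$. An arc of probability 1 is *sure*. The cascade $R_v$ is the set of nodes reachable from $v$ by live arcs, including $v$. Write $\tau(v,u)=\Pr[u\in R_v]$. The *spread* of a set $S$ is $\sigma(S)=\mathbb E|\bigcup_{v\in S}R_v|$.

The Jaccard distance $d_J(A,B)=1-|A\cap B|/|A\cup B|$ is a metric. For each node $v$, fix a set $C_v$ minimizing $\mathbb E\,d_J(C_v,R_v)$. This is the *sphere* of $v$, and the minimum $\rho_v$ is its *cost*.

A network is *symmetric* if $p_{uv}=p_{vu}$ for all $u,v$. A search from any seed set examines at most one direction of each edge. We may therefore use one coin per undirected edge, so that $R_v$ is the connected component of $v$.

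We use two standard inequalities for increasing events. By Harris's inequality [10], such events are positively correlated. By the BK inequality [4], the probability that several of them occur on disjoint sets of arcs is at most the product of their probabilities.

### 2.2 Problem statement

A network is *$(\epsilon,M)$-stable* if $\rho_v\le\epsilon$ and $|C_v|\le M$ for all $v$.

A *sphere-based rule* receives a budget $k$ and the table $(C_v,\rho_v)_v$. It returns at most $k$ nodes, possibly at random. Its *loss* on a network is $\max_{|S|\le k}\sigma(S)$ divided by the expected spread of its output. InfMax_TC is such a rule: $k$ times, it adds an unchosen node whose sphere has the most uncovered nodes. Our results hold however it breaks ties.

**Problem 1.** *For which $\epsilon$ and $M$ does some sphere-based rule have bounded loss on $(\epsilon,M)$-stable networks?*

### 2.3 Basic tools

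The first lemma identifies spheres. It is in the spirit of the analysis of majority sets in [6].

**Lemma 1.** *Let $\rho_v\le\epsilon<1/2$. Then $\tau(v,u)\ge\frac12-\epsilon$ for $u\in C_v$, and $\tau(v,u)\le\frac{1+\epsilon}2$ for $u\notin C_v$.*

**Proof.** Write $C=C_v$, $R=R_v$, $\tau=\tau(v,u)$ and $J=1-d_J(C,R)$. Then $C\ne\emptyset$ and $J/|C|\le1/|C\cup R|\le1/|C|$.

Removing $u\in C$ lowers $J$ by at most $1/|C|$ if $u\in R$, and otherwise raises it by at least $J^2/|C|$. By optimality, $\tau\ge\mathbb E[J^2;u\notin R]\ge1-\tau-2\epsilon$.

Adding $u\notin C$ raises $J$ by at least $J/|C|$ if $u\in R$, and otherwise lowers it by at most $1/|C|$. Hence $\tau-\epsilon\le\mathbb E[J;u\in R]\le1-\tau$. □

**Explorations.** We reveal a cascade one arc at a time, starting with only its source discovered. An arc is *pending* if it is unrevealed, its tail is discovered and its head is not. Step $t$ reveals a pending arc, and discovers its head if the arc is live. The exploration ends when no arc is pending. We write $\mathbb E_t$ for expectation given the steps before $t$.

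Let $Y$ count the reached nodes in some fixed set. If step $t$ reveals an arc with probability $p$ and state $\xi\in\{0,1\}$, then

$$\mathbb E_{t+1}Y-\mathbb E_tY=(\xi-p)\gamma_t,\tag{1}$$

where $\gamma_t\ge0$ is determined before the step. Any node gained when the arc is live is reachable from its head by unrevealed arcs. So $\gamma_t$ is at most the unconditional expected number of counted nodes reachable from the head.

**Branching.** For an integer $D\ge2$ and $0\le x\le D$,

$$1-(1-x/D)^D\le\frac{x}{1+x/4}.\tag{2}$$

For $x\ge2$ the right side exceeds 1. For $x\le2$, the left side is at most $1-(1-x/2)^2=x(1-x/4)$.

**Decoys.** A *decoy* for a node set $U$ is a disjoint set of the same size such that exchanging their names leaves the table unchanged.

**Lemma 2.** *Suppose each of the sets $U_1,\dots,U_j$ has $T-1$ decoys, all these sets being pairwise disjoint. Suppose nodes in $\bigcup_iU_i$ have spread at most $T$, and all other nodes have spread at most $b$. Then every sphere-based rule has expected spread at most $k(b+1)$ on some renaming of the network.*

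**Proof.** Exchange each $U_i$ with a uniform choice among itself and its decoys. The table is unchanged, so each chosen name belongs to a node of $\bigcup_iU_i$ with probability at most $1/T$. Since $\sigma$ is subadditive, the bound holds on average over the renamings. □

We can build decoys of any cost $\rho<1/4$. Suppose a cascade takes two values at distance $1/2$, the second with probability $2\rho$. By the triangle inequality, the first value is the unique sphere and the cost is exactly $\rho$.

## 3. DIRECTED NETWORKS

**Theorem 1.** *Let $0<\epsilon\le1/5$.*

*(a) If $M\le1/(2048\epsilon^2)$, then InfMax_TC has loss at most $5\min\{k,M\}$ on every $(\epsilon,M)$-stable network.*

*(b) If $M\ge40/\epsilon^2$, then for each fixed $k$, every sphere-based rule has unbounded loss on $(\epsilon,M)$-stable networks. For fixed $\epsilon$ and $k$, the loss of InfMax_TC can be $\Omega(n)$ on $n$ nodes.*

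The exponent is that of a critical branching process, which reaches size $M$ with probability about $M^{-1/2}$. Part (a) shows that no network can grow a large cascade more discreetly. Part (b) hides such a process behind a common sphere.

**Proof of (a).** We may assume that the largest sphere has exactly $M$ nodes. Let $v$ have the largest spread, $\chi$. Explore from $v$, and stop when $2M$ nodes are discovered or the exploration ends. Put $X_t=\mathbb E_t|R_v|/\chi$, and let $X$ be the stopped value.

This nonnegative martingale starts at 1. By (1), its increments are $(\xi-p)\gamma$ with $0\le\gamma\le1$. Therefore

$$\mathbb E_t[X_{t+1}^3-X_t^3]\le p(3X_t+1)\le\mathbb E_t[\xi(3X_{t+1}+1)].$$

At most $2M-1$ steps have $\xi=1$. By optional stopping, the value just after the $i$-th such step, taken as zero if there is none, has mean at most 1. Summing gives $\mathbb EX^3\le1+4(2M-1)\le8M$.

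If $|R_v|\ge2M$ then $d_J(C_v,R_v)\ge1/2$, so this event has probability at most $2\epsilon$. Outside it, $X\le2M/\chi$. On it, use $X\le z+X^3/z^2$ with $z=\sqrt{32M}$. We obtain

$$1=\mathbb EX\le\frac{2M}\chi+2\epsilon z+\frac14\le\frac{2M}\chi+\frac12 .$$

Thus $\chi\le4M$, and the optimum is at most $4kM$. The first seed of InfMax_TC has a sphere of size $M$, so the output has spread at least $\max\{k,(1-\epsilon)M\}$. □

**Proof of (b).** Let $m=\lceil36/\epsilon^2\rceil$ and $\eta=m^{-1/2}$. Take a sure directed cycle $K$ on $m$ nodes, and a complete digraph $H$ on $N$ nodes with arc probability $p=(1+\eta)/N$. Give every node of $H$ a sure arc into $K$.

For $v\in H$ let $Z=|R_v\cap H|$. Then

$$d_J(K\cup\{v\},R_v)\le\frac Z{m+Z}\le1-e^{-Z/m}.$$

The variable $Z$ is dominated by the total progeny $Z^*$ of a branching process with $\mathrm{Bin}(N,p)$ offspring. The number $q=1-\mathbb Ee^{-Z^*/m}$ satisfies $1-q=e^{-1/m}(1-pq)^N$. By (2),

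$$q\le\eta^2+\frac{(1+\eta)q}{1+q/4}\le\eta^2+\eta q+q-\frac{q^2}5 .$$

Hence $\rho_v\le q\le6\eta\le\epsilon$, and also $\mathbb EZ\le\epsilon(m+N)$. For large $N$, symmetry gives $\tau(v,u)<3/10$ for all other $u\in H$. By Lemma 1, $C_v=K\cup\{v\}$.

On the other hand, $Z$ is distributed as the size of the component of a given vertex in $G(N,(1+\eta)/N)$. For fixed $\eta$, this graph has a component of size $\Omega(N)$ with high probability [7]. So $\sigma(\{v\})=\Omega(N)$.

Add $k$ isolated sure cycles, each of $m+2\le M$ nodes. InfMax_TC selects these and obtains spread $k(m+2)$, which is a linear loss.

For a general rule, let $\rho$ be the common cost of the nodes of $H$, and add a sure cycle $K'$ on $m+1$ nodes. A new node with a sure arc into $K$ and an arc of probability $2\rho$ into $K'$ is a decoy for any node of $H$. Add enough of these to apply Lemma 2 to the singletons of $H$, with $T=N+m$ and $b=2m+2$. Then let $N\to\infty$. □

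## 4. SYMMETRIC NETWORKS

The last construction uses arcs that enter $K$ and cannot be followed back. Symmetry rules this out, and the threshold becomes exponentially larger.

**Theorem 2.** *There is an absolute constant $c>0$ such that the following holds for $0<\epsilon\le c$. Put*

$$\lambda=\frac{\epsilon\log M}{\log(1/\epsilon)},\qquad\text{so that } M=(1/\epsilon)^{\lambda/\epsilon}.$$

*(a) If $\lambda\le c$, then InfMax_TC has loss $1+O(\lambda+\sqrt\epsilon)$ on every symmetric $(\epsilon,M)$-stable network, for every $k$. The implied constant is absolute.*

*(b) If $\lambda\ge54$, then for each fixed $k$, every sphere-based rule has unbounded loss on symmetric $(\epsilon,M)$-stable forests.*

Both parts count scales of sphere size, with consecutive scales a power of $1/\epsilon$ apart. Part (b) shows that $O(1/\epsilon)$ scales suffice to sustain a cascade forever. Part (a) shows that $\Omega(1/\epsilon)$ scales are needed to hide any substantial spread. Throughout this section $\epsilon\le1/145$.

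### 4.1 Trees that hide their influence

Let $\zeta=\epsilon/6$ and $\beta=\lceil4/\zeta^2\rceil\le\epsilon^{-3}$. A *profile* is a sequence $(r_0,b_0),\dots,(r_d,b_d)$ of positive reals $r_i$ and positive integers $b_i$. It defines a symmetric tree as follows.

Put $a_i=r_i/r_{i+1}$. Each vertex at depth $i<d$ has $D_i=\max\{2,\lceil a_i/\zeta\rceil\}$ children, joined to it with probability $a_i/D_i\le\zeta$. Each vertex at depth $i$ also has $b_i-1$ private neighbors joined by sure edges, with which it forms a *group*. In expectation, a vertex at depth $i$ reaches $r_i/r_l$ of its descendants at depth $l$.

Call position $i$ *safe* if there is a position $i^+>i$ such that

$$\sum_{i<l\le i^+}r_l\ge\frac{r_i}\zeta\qquad\text{and}\qquad r_i\sum_{i<l<i^+}\frac{b_l}{r_l}\le\zeta b_i.\tag{3}$$

These conditions do not involve $b_{i^+}$, and they are unchanged when all the $r_l$ are scaled by a common factor.

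**Lemma 3.** *If every position $i<d$ is safe, then every node has cost at most $\epsilon$, and its sphere is its group. The root has spread at least $b_dr_0/r_d$.*

**Proof.** Fix $i<d$. For $i\le l\le i^+$, let $q_l$ be the probability that a vertex at depth $l$ reaches a descendant at depth $i^+$, so that $q_{i^+}=1$. By (2), $1/q_l\ge1/(a_lq_{l+1})+1/4$ for $l<i^+$. Equivalently,

$$\frac{r_l}{q_l}\ge\frac{r_{l+1}}{q_{l+1}}+\frac{r_l}4 .$$

Summing and using (3) gives $q_i\le4\zeta$.

Consider a group at depth $i$. Except with probability $5\zeta$, its parent edge is dead and its cascade stops before depth $i^+$. In that case the distance between the group and the cascade is at most $1/b_i$ times the number of nodes reached at intermediate depths. This contributes at most $\zeta$ in expectation, by (3). So the cost is at most $6\zeta=\epsilon$. At depth $d$ it is at most $\zeta$.

Connection probabilities are 1 within a group and at most $\zeta$ between groups, so Lemma 1 identifies the spheres. The last claim counts the groups at depth $d$. □

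**Proof of Theorem 2(b).** Let $s_0=\zeta$ and $s_{j+1}=s_j+s_j^2$. Let $J$ be the first index with $s_J\ge2$. For $j<J$,

$$\frac1{s_{j+1}}=\frac1{s_j}-\frac1{1+s_j}\le\frac1{s_j}-\frac13,$$

so $J\le3/\zeta$. Hence $\beta^J\le\epsilon^{-54/\epsilon}\le M$.

For a sequence $w$ of pairs, let $s\cdot w$ be the result of multiplying every first coordinate by $s$. Let $w_0$ be empty, and for $j<J$ define the concatenation

$$w_{j+1}=\big(\,s_j\cdot w_j,\ \ (s_j,\beta^j),\ \ w_j\,\big).$$

We claim that for all $j\le J$:

1. $1+\sum_{(r,b)\in w_j}r=s_j/\zeta$.
2. $\Sigma_j:=\sum_{(r,b)\in w_j}b/r\le\zeta\beta^j/2$.
3. If $w_j$ is followed by an entry with $r=1$, then all positions of $w_j$ are safe, with $i^+$ no later than that entry.

All three hold for $j=0$. Assume them for some $j<J$. Passing to $w_{j+1}$ multiplies the left side of claim 1 by $1+s_j$, as required. For claim 2, $s_j\ge\zeta$ gives

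$$\Sigma_{j+1}=\frac{\Sigma_j+\beta^j}{s_j}+\Sigma_j\le\frac{2\beta^j}\zeta\le\frac{\zeta\beta^{j+1}}2 .$$

For claim 3, both copies of $w_j$ are safe by induction and scaling. For the middle entry, take $i^+$ to be the entry following $w_{j+1}$. The first condition of (3) is then claim 1. The second follows from claim 2 and $s_j<2$.

Now let $u=((2,\beta^J),w_J)$, and for any $N$ consider the profile

$$2^{N-1}\cdot u,\ \ 2^{N-2}\cdot u,\ \dots,\ u,\ \ (1,\beta^J).$$

Each $2^i\cdot u$ is followed by an entry with $r=2^i$, so its copy of $w_J$ is safe. Its first entry is safe by claims 1 and 2, because $s_J\ge2$. By Lemma 3 the tree is $(\epsilon,\beta^J)$-stable, and its root has spread at least $2^N\beta^J$.

It remains to hide the tree. The nodes of a group of size $b$ share one cost $\rho$. Take two sure paths on $b$ nodes and join them by an edge of probability $2\rho$. All their nodes have cost $\rho$, and the first path is a decoy for the group. Let $T$ be the number of nodes in the tree, and add $T-1$ such pairs for every group. By Lemma 2, any rule obtains at most $k(2\beta^J+1)$ on some renaming of this forest. Let $N\to\infty$. □

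### 4.2 The matching guarantee

We first show that stable spheres cannot partially overlap.

**Lemma 4.** *In a symmetric network with all costs at most $\epsilon<1/6$, the distinct spheres partition the nodes, and $v\in C_v$. Moreover, $\tau\ge1-2\epsilon$ within a sphere and $\tau\le2\epsilon$ between spheres.*

**Proof.** Components are equal or disjoint. So $d_J(R_u,R_v)$ is 0 with probability $\tau=\tau(u,v)$, and 1 otherwise. By the triangle inequality,

$$\min\{\tau,1-\tau\}\le\mathbb E\,\big|d_J(R_u,R_v)-d_J(C_u,C_v)\big|\le2\epsilon .$$

Since $1-4\epsilon>2\epsilon$, the relation $\tau\ge1-2\epsilon$ is transitive. By Lemma 1, $C_v$ is the equivalence class of $v$. □

In particular, with high probability, $O(\log n)$ sampled worlds determine all spheres exactly, by majority vote on each pair.

Stability bounds the *probability* that a cascade swallows another large sphere. We need to bound the *expected number* of such spheres, and Section 4.1 shows that the two can differ without limit. A variance bound closes this gap when there are few scales.

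A *graded network* has a source with no incoming arcs, a set of terminals with no outgoing arcs, and a partition of its other nodes into *blocks*. For given positive integers $h$ and $L$, each block has a *level* in $\{0,\dots,hL-1\}$ and the *class* $\lfloor\text{level}/h\rfloor$. Nodes inherit the level and class of their block.

For a block $B$ and a node $y\notin B$, let $a(B,y)$ be the probability of a live path from $B$ to $y$ whose interior nodes all have lower class than $B$. Call $y$ *high* for $B$ if it is a terminal or its level is at least that of $B$. Call it *near* $B$ if it has the same class as $B$.

**Lemma 5.** *Suppose that every block $B$ of a graded network satisfies*

$$\sum_{y\text{ high for }B}a(B,y)\le\frac1{128L},\qquad\sum_{y\text{ near }B}a(B,y)\le\frac1{2h}.$$

*Then the number $Y$ of terminals reached from the source satisfies $\operatorname{Var}Y\le2\,\mathbb EY$.*

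Nothing is assumed about the insides of blocks, the arcs of the source, or the lengths of paths.

Return to a symmetric $(\epsilon,M)$-stable network. Use its spheres as blocks, give $B$ the level $\lfloor\log_2|B|\rfloor$, and set

$$h=\left\lfloor\tfrac12\log_2(1/\epsilon)\right\rfloor,\qquad L=\left\lfloor\frac{\log_2M}h\right\rfloor+1,\qquad\theta=\frac1{256L}.$$

Define classes and $a(B,y)$ as above. We have $\epsilon L\le\epsilon+4\lambda$. So, for small enough $c$, the hypotheses of Theorem 2(a) imply

$$800\epsilon\le\theta,\qquad300\sqrt\epsilon\le\frac1{2h}.\tag{4}$$

**Lemma 6.** *Under (4), every sphere $B$ satisfies the following, where the sums range over $y\notin B$:*

*(i) $\sum_{\mathrm{level}(y)\ge\mathrm{level}(B)}a(B,y)\le600\epsilon$;*

*(ii) $\sum_{\mathrm{class}(y)\ge\mathrm{class}(B)}a(B,y)\le300\sqrt\epsilon$;*

*(iii) $\sum_{\mathrm{class}(y)<\mathrm{class}(B)}a(B,y)\le200\epsilon|B|/\theta$.*

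Both lemmas are proved in Appendix A.

**Proof of Theorem 2(a).** Let $\Phi$ be the total size of the $k$ largest distinct spheres, or of all of them if there are fewer. By Lemma 4, InfMax_TC covers $\Phi$ nodes and has spread at least $(1-2\epsilon)\Phi$.

Fix $S$ with $|S|\le k$. A *chain* is a sequence of distinct spheres $B_0,\dots,B_j$ of nondecreasing class, where $j\ge0$ and $B_0$ meets $S$, together with $j$ edge-disjoint live paths. The $i$-th path goes from $B_{i-1}$ to $B_i$, and its interior has lower class than $B_{i-1}$. Let $q_B$ be the probability that some chain ends at $B$. With $\eta=300\sqrt\epsilon$, the BK inequality and (ii) give $\sum_Bq_B\le k/(1-\eta)$. Since also $q_B\le1$,

$$\sum_Bq_B|B|\le\frac\Phi{1-\eta}.$$

Suppose a seed reaches a node $x$, and take a simple live path between them. Let $B_0$ be the sphere of the seed. From the last node of the path in $B_0$, advance to the first later node of at least the same class. Call its sphere $B_1$, and repeat while possible.

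This produces a chain ending at some $B$. Either $x\in B$, or a further edge-disjoint path joins $B$ to $x$, with all nodes after the first in lower classes. By BK and (iii),

$$\sigma(S)\le\Big(1+\frac{200\epsilon}\theta\Big)\sum_Bq_B|B|\le\frac{1+O(\epsilon+\lambda)}{1-300\sqrt\epsilon}\,\Phi .\qquad\square$$

### 4.3 Dependence on the network size

Since $M\le n$, Theorem 2(a) gives loss $1+o(1)$ on symmetric networks whenever $\epsilon=o(\log\log n/\log n)$. The recursive trees are too large to say much about this bound, but a simpler profile nearly matches it.

**Theorem 3.** *There is an absolute constant $c'>0$ such that, for $\epsilon\le1/145$ and $n\ge\epsilon^{-9}$, some symmetric $n$-node forest with all costs at most $\epsilon$ makes InfMax_TC with $k=1$ lose a factor of at least $c'\epsilon\,n^{c'\epsilon/\log(1/\epsilon)}$.*

**Proof.** Let $d=\lfloor\log n/(3\log\beta)\rfloor\ge1$. Use the profile

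$$(r_i,b_i)=\big(\zeta(1+\zeta)^{d-1-i},\ \beta^{d-1-i}\big)\quad(i<d),\qquad(r_d,b_d)=(1,\beta^d).$$

Take $i^+=d$. The first condition of (3) holds with equality. The second holds because $\sum_{l\ge1}((1+\zeta)/\beta)^l\le\zeta$.

Add a sure path on $\beta^d+1$ nodes. As $D_i\le\beta$, there are at most $4\beta^{2d}\le n$ nodes, and we pad with isolated ones. InfMax_TC selects the path. By Lemma 3, its loss is at least $\zeta(1+\zeta)^{d-1}/2$, which has the stated form. □

This loss tends to infinity when $\epsilon$ is a large enough constant times $(\log\log n)^2/\log n$.

## 5. RELATED WORK

Spheres, costs and InfMax_TC are due to Mehmood et al. [16], who build on the Jaccard median algorithms of Chierichetti et al. [6]. Later work on sampling for medians, such as [5], bears on computing a sphere. We know of no earlier approximation guarantee or impossibility result for seeding from stable spheres.

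Greedy maximization of the spread achieves a fraction $1-1/e$ of the optimum [12]. On undirected graphs it does better by a constant [13], but the problem remains APX-hard [19]. Theorem 2(a) identifies instances, recognizable from the sphere table, on which the fraction achieved tends to 1. Balkanski et al. [3] obtain constant ratios in stochastic block models by exploiting large communities. In our setting no random graph model is assumed, and the partition follows from stability. He and Kempe [11] use "stability" for a different property, robustness to errors in the probabilities.

The closest predecessor of Lemma 5 is the variance bound of Sadeh, Cohen and Kaplan [18], which grows with the number of diffusion steps. Stability does not limit that number, so we count scales of sphere size instead.

Several of our tools come from probability. Theorem 1(a) adapts the square-root tail bound of Aizenman and Barsky [2] to inhomogeneous networks, using an exploration martingale in the manner of Nachmias and Peres [17]. The survival estimate in Lemma 3 is of the kind given by Agresti [1] and Lyons [15]. Appendix A.1 uses the classical energy argument for increasing processes (see Garsia [8]). Inequality (9) below is a weak special form of the gluing inequality conjectured by Kozma and Nitzan [14], whose recent proof is presented in [9]. We derive the form we need directly.

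## 6. CONCLUSIONS AND FUTURE WORK

For small $\epsilon$, costs at most $\epsilon$ give sphere-based seeding a bounded loss up to spheres of size $\Theta(\epsilon^{-2})$ in directed networks, and $(1/\epsilon)^{\Theta(1/\epsilon)}$ in symmetric ones. Beyond these sizes, a guarantee needs information that the table does not contain. These are worst-case statements. They do not contradict the experiments of [16], and they do not limit algorithms that also read the sampled worlds.

Two questions remain. As a function of $n$, the symmetric threshold for $\epsilon$ is located only within a factor of order $\log\log n$. We also do not know whether, for small fixed $\epsilon$, the exponent in Theorem 3 is optimal.

## APPENDIX

## A. MISSING PROOFS FROM SECTION 4

### A.1 Proof of Lemma 5

Let $\delta=1/(128L)$. Explore from the source, always revealing a pending arc whose tail has the lowest level. Arcs of the source come last, and ties follow a fixed order. Put $X_t=\mathbb E_tY$ and $\Delta_t=X_{t+1}-X_t$, so that $\operatorname{Var}Y=\mathbb E\sum_t\Delta_t^2$.

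We split this sum by the head of the revealed arc. If the head is a terminal, (1) gives $\mathbb E_t\Delta_t^2\le p$, which is the probability of discovering it. These steps contribute at most $\mathbb EY$. It suffices to show that the others contribute at most $\frac12\operatorname{Var}Y$.

**A potential for each block.** Fix a block $B$. A *$B$-step* reveals an arc with tail in $B$. Let $Y^{(t)}$ be the number of terminals reached after deleting all arcs with tail in $B$ that are unrevealed at time $t$. Define

$$m_t=\mathbb E_tY^{(t)},\qquad g_t=X_t-m_t\ge0,\qquad\alpha_t=\mathbb E_tm_{t+1}-m_t,\qquad A_t=\sum_{u<t}\alpha_u .$$

Since $Y^{(t)}$ is nondecreasing and changes only at $B$-steps, $\alpha_t\ge0$, with equality at all other steps. Let $A$ be the final value of $A_t$. The process $g_t+A_t$ is a martingale and $g_t$ ends at 0. Hence $g_t+A_t=\mathbb E_tA$, and Doob's $L^2$ maximal inequality gives $\|\max_tg_t\|_2\le2\|A\|_2$.

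Suppose step $t$ has its head in $B$. All arcs leaving that head are deleted in both $Y^{(t)}$ and $Y^{(t+1)}$. So these variables are equal and do not depend on the revealed arc. Thus $m_{t+1}=m_t$, and $\Delta_t$ is also the increment of $g+A$. By orthogonality of martingale increments,

$$\mathbb E\sum_{t:\ \text{head in }B}\Delta_t^2\le\mathbb EA^2.\tag{5}$$

**Bounding $\alpha_t$.** For a $B$-step $t$, define stopping times $t<t'\le t''$ as follows. Time $t'$ is the first later time at which no pending arc has a tail of lower *class* than $B$. Time $t''$ is defined in the same way with *level* in place of class. Every step strictly between $t$ and $t''$ has a tail of lower level than $B$, so $m$ has no drift at these steps.

Let $F_t$ be the event that a high node is discovered during $[t,t')$. Let $F'_t$ be the event that $F_t$ fails and a high node is discovered during $[t',t'')$.

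If neither event occurs, then $m_{t''}\le m_t$. To see this, call a path *available* if it starts with a pending arc, continues through undiscovered nodes, and has no arc with tail in $B$. All its arcs are unrevealed. At any time, $m$ is the number of discovered terminals plus the expected number of terminals that end a live available path. At time $t''$, every tail of a pending arc outside $B$ is high or is the source, so it was already discovered at time $t$. Every path available at $t''$ was therefore available at $t$, and no terminal was discovered in between.

Let $\pi_t,\pi'_t$ be the conditional probabilities of $F_t,F'_t$ at time $t$. Put $v_t=\mathbb E_t(X_{t'}-X_t)^2$ and $v'_t=\mathbb E_t(X_{t''}-X_t)^2$. Set all four to zero at steps that are not $B$-steps. Stop $m$ at $t'$ on $F_t$, and at $t''$ otherwise. Using $m\le X$ and Cauchy–Schwarz,

$$\begin{aligned}\alpha_t&\le\mathbb E_t[X_{t'}-m_t;F_t]+\mathbb E_t[X_{t''}-m_t;F'_t]\\&\le\sqrt{\pi_tv_t}+\sqrt{\pi'_tv'_t}+(\pi_t+\pi'_t)g_t .\end{aligned}\tag{6}$$

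**The two events are rare.** We claim that at every time $u$,

$$\mathbb E_u\sum_{t\ge u}\pi_t\le\delta,\qquad\mathbb E_u\sum_{t\ge u}\pi'_t\le\frac\delta h.\tag{7}$$

At a $B$-step $t$, no arc with a lower-level tail is pending. So every node discovered during $[t,t'')$ is joined to $B$ by a path of arcs revealed in that interval, with interior of lower level. For $t\ge u$ these arcs are unrevealed at time $u$, and unrevealed arcs keep their original law. The intervals of distinct $B$-steps are disjoint, so they discover distinct nodes.

On $F_t$, the path to the high node has interior of lower class. The expected number of high nodes at the end of such live paths is at most $\delta$. This proves the first bound.

On $F'_t$, the first arc of the path revealed at or after $t'$ was pending at $t'$. Its tail is thus an interior node in the class of $B$. Cut the path as follows. Go to its first interior node in that class, which lies in a block $B_1$. From its last node in $B_1$, go to the next node that is not in a lower class, and continue in this way. We get arc-disjoint segments: $j\ge1$ segments from a block to a near node, and then one from a block $B_j$ to the endpoint. The endpoint is high for $B_j$, whose level is below that of $B$. By BK, the expected number of endpoints is at most $\delta\sum_{j\ge1}(2h)^{-j}\le\delta/h$. This proves (7).

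For any nonnegative, nondecreasing, adapted process $Z_t$ with final value $Z$, summation by parts turns (7) into

$$\mathbb E\sum_t\pi_tZ_t\le\delta\,\mathbb EZ,\qquad\mathbb E\sum_t\pi'_tZ_t\le\frac\delta h\,\mathbb EZ.\tag{8}$$

**Bounding $\mathbb EA^2$.** Let $Q_B=\mathbb E\sum_tv_t$ and $Q'_B=\mathbb E\sum_tv'_t$. Substitute (6) into $A^2\le2\sum_t\alpha_tA_{t+1}$, and note that $A_{t+1}$ is known at time $t$. Use Cauchy–Schwarz, and apply (8) with $Z_t=A_{t+1}^2$ and with $Z_t=A_{t+1}\max_{u\le t}g_u$. This gives

$$\|A\|_2^2\le2\Big(\sqrt{\delta Q_B}+\sqrt{\delta Q'_B/h}\Big)\|A\|_2+8\delta\|A\|_2^2 .$$

As $8\delta\le1/2$, we obtain $\mathbb EA^2\le32\delta(Q_B+Q'_B/h)$.

**Summing over blocks.** We have $v_t=\mathbb E_t\sum_{t\le u<t'}\Delta_u^2$. The intervals $[t,t')$ are disjoint across all blocks of one class, since their later steps have tails of lower class. Hence $\sum_BQ_B\le L\operatorname{Var}Y$. Likewise, the intervals $[t,t'')$ are disjoint across all blocks of one level, so $\sum_BQ'_B\le hL\operatorname{Var}Y$.

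By (5), the steps with heads in blocks contribute at most $64\delta L\operatorname{Var}Y=\frac12\operatorname{Var}Y$. □

### A.2 Proof of Lemma 6

We use induction on the class of $B$. Let $W$ be the union of the spheres of lower class; in the base case it is empty. Fix $v\in B$. For $y\notin B$, let $F_y$ be the event that a live path with interior in $W$ joins $B$ to $y$. Thus $\Pr[F_y]=a(B,y)$.

**A second moment bound.** Form a graded network whose blocks are the spheres in $W$, with the original arcs inside $W$ and an arbitrary source. We allow two kinds of terminals:

- any set of nodes outside $W$, with their original arcs from $W$; or
- one new terminal for each $y\in W$, reached from $y$ with probability $\theta/|B|$. We call $y$ *marked* if this arc is live.

By induction, the hypotheses of Lemma 5 hold. For a block $B'$, the near sum is at most $1/(2h)$ by (ii) and (4). By (i), (iii) and $|B'|\le|B|$, the high sum is at most

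$$600\epsilon+\frac\theta{|B|}\Big(|B'|+\frac{200\epsilon|B'|}\theta\Big)\le800\epsilon+\theta\le\frac1{128L}.$$

So the number $Y$ of terminals reached, with mean $\mu$, satisfies $\mathbb EY^2\le\mu^2+2\mu$. Its law is the same with one coin per edge, and we now work in that model. If $0\le Y'\le Y$ and $\mathbb EY'\ge s\mu$, then Cauchy–Schwarz gives

$$\Pr[Y'>0]\ge\frac{s^2\mu}{\mu+2}.\tag{$*$}$$

**Touching $B$ often means reaching $v$.** Fix $y\notin B$, and take the nodes of $B$ as terminals. Let the source be $y$ if $y\notin W$, and otherwise a new node with a sure arc to $y$. Then $F_y=\{Y>0\}$, so $\mu\ge a(B,y)$.

Let $Y'$ count the reached terminals that lie in $R_v$. By Lemma 4 and Harris's inequality, we may take $s=1-2\epsilon$. Hence

$$\Pr[F_y\text{ and }y\in R_v]\ge\frac{(1-2\epsilon)^2}3\,a(B,y)\ge\frac{a(B,y)}4.\tag{9}$$

**Using the stability of $v$.** Let $Z=|R_v\setminus B|/|B|$. Since $d_J(B,R_v)\ge Z/(1+Z)$,

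$$\mathbb E\,\frac Z{1+Z}\le\epsilon.\tag{10}$$

From now on the source is $B$, contracted to one node. We use the following consequence of $(*)$: if $s\ge1/5$ and $\Pr[Y'>0]\le x\le1/50$, then $\mu\le2$, and so $\mu\le100x$.

For (i) and (ii), take as terminals the nodes in the sum to be bounded, so that this sum equals $\mu$. Every terminal has a sphere of size at least $\kappa|B|$, where $\kappa=1/2$ in (i) and $\kappa=\sqrt\epsilon\le2^{-h}$ in (ii).

Let $Y'$ count the terminals $y$ such that $F_y$ holds, $y\in R_v$, and $R_y$ contains at least half of $C_y$. The last event is increasing and has probability at least $1-2\epsilon$. By (9) and Harris's inequality, $\mathbb EY'\ge\mu/5$.

If $Y'>0$ then $Z\ge\kappa/2$. By (10) and (4), this has probability at most $3\epsilon/\kappa\le1/50$. Thus $\mu\le300\epsilon/\kappa$, which proves (i) and (ii).

For (iii), use the new terminals, so that $\mu=\frac\theta{|B|}\sum_{y\in W}a(B,y)$. Let $Y'$ count the marked $y$ for which $F_y$ holds and $y\in R_v$. By (9), $\mathbb EY'\ge\mu/4$. The marks are independent of $R_v$, so (10) gives

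$$\Pr[Y'>0]\le\mathbb E\min\{1,\theta Z\}\le2\epsilon .$$

Hence $\mu\le200\epsilon$, which is (iii). □
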